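# When Does Federated Averaging Keep Local Progress? A Sharp Threshold Beyond Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Average (FedAvg) lets clients train separately and then averages their models. For nonconvex losses, the usual analyses keep these models close together, and the number of rounds they need grows with a smoothness parameter. We ask how much local progress survives averaging under only the no-critical-point condition $\tau_1^2L\le\|\nabla L\|^2\le\tau_2^2L$, imposed on every client and on the total loss.

There is a phase transition at $\tau_2/\tau_1=\sqrt2$. Below it, averaging keeps a fraction $2\tau_1^2/\tau_2^2-1$ of the decrease in $\sqrt L$, however long the clients train, and this fraction is exact in the worst case. FedAvg then needs $O(\log(1/\epsilon))$ rounds, independently of smoothness, dimension and gradient noise. Above it, every randomized protocol needs $2^{\Omega(d)}$ bits in dimension $d$ to lower the loss by ten percent, even with unlimited local computation. If the total loss only has a lower constant $\tau_0\le\tau_1/\sqrt2$, the transition occurs at $\tau_2^2=\tau_0^2+\tau_1^2$.

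## 1 Introduction

In federated learning, clients fit a common model to data that they do not pool. Communication is expensive, so FedAvg [MMR+17] has each client take many gradient steps before the server averages the results. This saves rounds only if the average inherits the clients' progress. Jensen's inequality is the basic tool for convex losses, but for a nonconvex loss the average of two perfect models can be poor.

Li, Song, Tao and Zhang [LSTZ22] analyze nonconvex FedAvg under three assumptions motivated by overparameterized networks [AZLS19]: $(a,b)$-semi-smoothness, a semi-Lipschitz gradient, and no critical point. Their proof controls local drift by keeping local training short. The resulting rate per round is at most $\tau_1^4/(80b)$, so the number of rounds still grows linearly in the smoothness parameter $b$.

The no-critical-point condition is unusual in bounding the gradient from both sides, and it involves no curvature. This suggests the following question:

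> *Does the no-critical-point condition alone make averaging safe, so that the number of rounds does not depend on smoothness at all?*

**Our Contributions.** Let $\tau_0$ be the lower constant of the total loss. The setting of [LSTZ22] is $\tau_0=\tau_1$.

- We prove a Jensen-type inequality whose defect is governed by $\tau_2^2-\tau_0^2$ (Theorem 4.1).
- For $\tau_2^2<\tau_0^2+\tau_1^2$, stochastic FedAvg converges in a number of rounds independent of smoothness (Theorem 4.2 and Corollary 4.3). For $\tau_0=\tau_1$ we find its exact worst-case rate in the small-step limit (Theorem 4.4).
- For $\tau_2^2>\tau_0^2+\tau_1^2$, with $\tau_0=\tau_1$ or $\tau_0\le\tau_1/\sqrt2$, every protocol needs exponential communication (Theorem 4.5). In these regimes, no correction or aggregation rule has a better threshold than plain averaging.

**Organization.** Section 2 reviews earlier work, Section 3 fixes the model, and Section 4 states the results. Section 5 explains the ideas. Sections 6–8 contain the proofs, and Section 9 discusses what remains open.

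## 2 Related Work

**Convergence of FedAvg.** Standard nonconvex analyses restrict the total length of the local steps in terms of smoothness [KKM+20, LSTZ22, QEU24]. Qin, Etesami and Uribe [QEU24] show that such a restriction is necessary under the strong growth condition. Similarity of the clients' Hessians can also reduce communication [KKM+20, THS+26], but this is another curvature assumption.

The closest positive result is by Zhang and Li [ZL19]. They allow arbitrarily many local steps for convex losses with a common minimizer, and full local training for quasi-convex losses with affine solution sets. Lewis, Luke and Malick [LLM09] prove local linear convergence of averaged projections onto regular nonconvex sets. Our guarantees are global and use neither convexity nor a curvature bound on the solution sets. Whether local computation helps under Polyak–Łojasiewicz-type conditions is raised as a direction in [NDDG26].

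**Lower bounds.** Arjevani and Shamir [AS15] prove round lower bounds for convex problems. Exponential communication bounds are known for local search and potential games [BDN19, BR20], also by embedding a hidden path. Kornowski and Shamir [KS22] prove an exponential local-oracle bound for approaching stationary points of Lipschitz functions. We borrow their idea of hiding a channel in a cone. Here each client knows its entire loss, so the channel must be hidden among decoys without creating critical points or worsening $\tau_2/\tau_1$. Our communication argument follows the traditions of pointer chasing [NW93] and information complexity [BJKS04].

**Geometry of the loss.** Deriving convexity from ascent is Vlasov's method in the theory of Chebyshev sets; see [Bor07]. Theorem 4.1 is a quantitative form of this idea for several functions. Bounding the length of a descent path by the decrease of $\sqrt L$ is the classical Łojasiewicz argument; see, for example, [OS19].

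## 3 Preliminary

**Notations.** We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean, and $\operatorname{avg}$ is the mean over the clients $c\in[N]$.

**Problem formulation.** Client $c$ holds $L_c:\mathbb R^d\to[0,\infty)$. The goal is to minimize $L=\operatorname{avg}L_c$.

**Assumption 3.1.** Let $0<\tau_0\le\tau_1\le\tau_2$. Every $L_c$ is continuously differentiable, and on all of $\mathbb R^d$,
$$\tau_1^2L_c\le\|\nabla L_c\|^2\le\tau_2^2L_c,\qquad \|\nabla L\|^2\ge\tau_0^2L.$$

We call such a family an *instance*. Throughout, we put
$$\kappa=\tau_2/\tau_1,\qquad\theta=\tau_0/\tau_1,\qquad f_c=2\sqrt{L_c}/\tau_1,\qquad f=2\sqrt L/\tau_1.$$
Then $f_c$ and $f=(\operatorname{avg}f_c^2)^{1/2}$ are $\kappa$-Lipschitz. Wherever they are positive, $\|\nabla f_c\|\ge1$ and $\|\nabla f\|\ge\theta$.

**Algorithm.** In round $r$, client $c$ sets $W_{c,0}=U^r$ and takes $K$ steps $W_{c,k+1}=W_{c,k}-\eta_lg_c(W_{c,k})$. Given the past, the stochastic gradient $g_c$ is unbiased and has variance at most $\sigma^2$. The server sets $U^{r+1}=\operatorname{avg}W_{c,K}$. We call $T=K\eta_l$ the *local time*.

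**Protocols.** An $(R,B)$-protocol has $R$ rounds. In each round every client broadcasts $B$ bits, computed in any way from its whole loss function, the earlier rounds and shared randomness. The output is a function of the broadcasts and the randomness. The point $U^0$ and an upper bound $\Delta$ on $L(U^0)$ are public.

The other two assumptions of [LSTZ22] are used only to choose $\eta_l$.

**Definition 3.2.** Write $r=\|W-U\|$. A loss $L_c$ is *$(a,b)$-semi-smooth* if, for all $W,U$,
$$L_c(W)\le L_c(U)+\langle\nabla L_c(U),W-U\rangle+br^2+ar\sqrt{L_c(U)}.$$
It is *$(\alpha,\beta)$-semi-Lipschitz* if, for all $W,U$,
$$\|\nabla L_c(W)-\nabla L_c(U)\|^2\le\beta^2r^2+\alpha^2r\max\{L_c(W),L_c(U)\}^{1/2}.$$

## 4 Framework for Averaging Without Smoothness

### 4.1 An averaging inequality

**Theorem 4.1.** For any instance and any $W_1,\dots,W_N$, let $\overline W=\operatorname{avg}W_c$ and $\xi=\operatorname{avg}\|W_c-\overline W\|^2$. Then
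$$\sqrt{L(\overline W)}\le\sqrt{\operatorname{avg}L_c(W_c)}+\tfrac12\sqrt{(\tau_2^2-\tau_0^2)\,\xi}.$$

For example, if $W_1,W_2$ minimize a single loss with constants $\tau_1,\tau_2$, their midpoint has loss at most $(\tau_2^2-\tau_1^2)\|W_1-W_2\|^2/16$.

### 4.2 Our results

Define the *retention*
$$\rho=\begin{cases}2/\kappa^2-1,&\theta=1,\\ 1-\sqrt{\kappa^2-\theta^2},&\theta<1.\end{cases}$$
In both cases, $\rho>0$ if and only if $\tau_2^2<\tau_0^2+\tau_1^2$.

**Theorem 4.2 (Convergence).** Consider an instance with $(a,b)$-semi-smooth client losses, and suppose $\gamma:=(b+\tau_1^2)\eta_l+2a/\tau_1<\rho/2$. For every $K\ge1$, FedAvg satisfies
$$\sqrt{\mathbb E[L(U^r)]}\le(1-\lambda_1)^r\sqrt{L(U^0)}+\lambda_2/\lambda_1,$$
where
$$\lambda_1=(\rho-2\gamma)\big(1-e^{-(1-\gamma)\tau_1^2T/2}\big),\qquad\lambda_2=5(1+\tau_1^2T)\sqrt\gamma\,\sigma/\tau_1.$$

**Corollary 4.3.** Suppose $\tau_2^2<\tau_0^2+\tau_1^2$ and $0<\epsilon\le\Delta$.

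1. Let the client losses be $(\alpha,\beta)$-semi-Lipschitz, with any $\alpha,\beta$. For all small enough $\eta_l$ and $K=\lceil4/(\tau_1^2\eta_l)\rceil$, FedAvg has $\mathbb E[L(U^R)]\le\epsilon$ after $R=\lceil(2/\rho)\log(4\Delta/\epsilon)\rceil$ rounds.
2. There is a deterministic $(R,B)$-protocol, with the same $R$ and $B=O(d\log(2N/\rho))$, that reaches loss at most $\epsilon$ on every instance.

**Theorem 4.4 (Exact rate).** Let $\tau_0=\tau_1$, and consider instances with locally Lipschitz gradients. Replace the local steps by gradient flow for time $T>0$, and put
$$q=1-\big(2\tau_1^2/\tau_2^2-1\big)\big(1-e^{-\tau_1^2T/2}\big).$$
If $\kappa\le\sqrt2$, then $L(U^R)\le q^{2R}L(U^0)$. Conversely, for every $\kappa>1$, $R\ge1$ and $\epsilon>0$, some instance with $N=d=2$ and some $U^0$ have $L(U^R)/L(U^0)\ge q^{2R}-\epsilon$.

For $\kappa>\sqrt2$ we have $q>1$, so FedAvg can increase the loss geometrically. The next theorem shows that other algorithms fail as well.

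**Theorem 4.5 (Lower bound).** Suppose $\tau_2^2>\tau_0^2+\tau_1^2$, and either $\tau_0=\tau_1$ or $\tau_0\le\tau_1/\sqrt2$. There are $N$ and $c_0>0$, depending only on $\kappa$ and $\theta$, such that the following holds for all large $d$.

For every $(R,B)$-protocol with $R,B\le2^{c_0d}$, there is an instance with $N$ clients and $\Delta=L(U^0)>0$ on which the output has loss above $0.9L(U^0)$ with probability at least $0.9$. If $\tau_0=\tau_1$, the client losses can be taken to have globally Lipschitz gradients.

Thus, for $\tau_0=\tau_1$, the hard instances satisfy Definition 3.2 with $a=\alpha=0$ and finite, but very large, $b$ and $\beta$.

## 5 Proof Sketch

### 5.1 Full local training (simplified)

Suppose each client follows its gradient flow from $U$ to a zero $W_c$ of its loss. It travels at most $f_c(U)$, so $\xi\le f(U)^2$.

To bound $f(\overline W)$, we go *uphill* from $\overline W$. There are no critical points, so within distance $t$ we reach a value of at least $f(\overline W)+\theta t$. That point is at root-mean-square distance at most $\sqrt{t^2+\xi}$ from the zeros $W_c$, so its value is at most $\kappa\sqrt{t^2+\xi}$. Optimizing over $t$ gives
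$$f(\overline W)\le\sqrt{\kappa^2-\theta^2}\,f(U).$$
This is a contraction exactly when $\tau_2^2<\tau_0^2+\tau_1^2$.

### 5.2 The lower bound

Take the cone $\|x\|$ and cut a channel in a unit direction $v$, using $\|x-\langle v,x\rangle v\|-\langle v,x\rangle$ where $\langle v,x\rangle>0$. The gradient has norm $1$ or $\sqrt2$, and descending below the tip requires finding $v$.

**Hiding the channel.** Each client receives the true channel among exponentially many decoys. At any point, only a few clients have an active decoy. We join a client's channels through a convex cone, which prevents critical points between them.

**Removing the tip.** The function is linear very close to the origin, and $v$ moves slowly with $\log\|x\|$. The clients must therefore follow a long path of directions.

**Forcing communication.** The clients take turns losing track of which channel is the true one. A round then advances only a bounded distance along the path.

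## 6 Proof of the Upper Bounds

### 6.1 Proof of Theorem 4.1

**Lemma 6.1 (ascent and descent).** Let $u:\mathbb R^d\to[0,\infty)$ be continuous, and differentiable with $\|\nabla u\|\ge s>0$ wherever it is positive. Let $u(x)>0$ and $t\ge0$. Then some $y$ with $\|y-x\|\le t$ has $u(y)\ge u(x)+st$. Moreover, $u$ has a zero within distance $u(x)/s$ of $x$.

*Proof.* Fix $0<s'<s$. Let $y$ maximize $u(y)-s'\|y-x\|$ over the closed ball of radius $t$ about $x$. Then $u(y)\ge u(x)>0$. If $y$ were interior, a short step along $\nabla u(y)$ would increase the objective. Hence $\|y-x\|=t$ and $u(y)\ge u(x)+s't$.

Similarly, a minimizer of $u(y)+s'\|y-x\|$ over $\mathbb R^d$ must be a zero of $u$, and it satisfies $s'\|y-x\|\le u(x)$. Let $s'\to s$ and use compactness. ∎

*Proof of Theorem 4.1.* Put $\widehat F=(\operatorname{avg}f_c(W_c)^2)^{1/2}$. For every $y$,
$$f(y)\le\widehat F+\kappa\big(\operatorname{avg}\|y-W_c\|^2\big)^{1/2}=\widehat F+\kappa\big(\|y-\overline W\|^2+\xi\big)^{1/2},$$
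where the first step uses the Lipschitz bound and Minkowski's inequality. By Lemma 6.1, whenever $f(x)>0$ and $t\ge0$,
$$f(x)+\theta t\le\widehat F+\kappa\big((t+\|x-\overline W\|)^2+\xi\big)^{1/2}.\tag{1}$$
If $f(\overline W)=0$, there is nothing to prove. Otherwise take $x=\overline W$ and use $\inf_{t\ge0}(\kappa\sqrt{t^2+\xi}-\theta t)=\sqrt{(\kappa^2-\theta^2)\xi}$. ∎

### 6.2 One round progress

For random points $U,W_1,\dots,W_N$ with finite second moments, define nonnegative numbers by
$$F^2=\mathbb E[f(U)^2],\qquad F_{\rm loc}^2=\mathbb E[\widehat F^2],\qquad F_{\rm new}^2=\mathbb E[f(\overline W)^2],\qquad D^2=\mathbb E[\operatorname{avg}\|W_c-U\|^2].$$
The local progress is $h=F-F_{\rm loc}$.

**Lemma 6.2.** If $\rho\ge0$, then $F_{\rm new}\le F-\rho h+(D-h)_+$.

*Proof.* Theorem 4.1 and Minkowski's inequality give
$$F_{\rm new}\le F-h+\sqrt{(\kappa^2-\theta^2)\mathbb E[\xi]}.\tag{2}$$
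If $\theta<1$ or $\rho=0$, then $\sqrt{\kappa^2-\theta^2}=1-\rho$, and the claim follows from $\mathbb E[\xi]\le D^2$.

Now let $\theta=1$ and $\rho>0$. Fix an outcome, and put
$$\hat h=(f(U)-\widehat F)_+,\qquad m=\|U-\overline W\|,\qquad\widehat D^2=m^2+\xi=\operatorname{avg}\|W_c-U\|^2.$$
Then
$$4\hat h^2\le\kappa^2\big((\hat h+m)^2+\xi\big)\le2\hat h^2+2m^2/\rho+\kappa^2\xi,$$
where the first step is (1) with $x=U$ and $t=\hat h$ (and is trivial if $\hat h=0$). The second step uses $(\hat h+m)^2\le(1+\rho)(\hat h^2+m^2/\rho)$ and $\kappa^2(1+\rho)=2$.

Substituting $m^2=\widehat D^2-\xi$ gives $\kappa^2\xi\le2(\widehat D^2-\rho\hat h^2)$. Let $\bar h=\mathbb E[\hat h^2]^{1/2}$. Then $\bar h\ge h$, $D\ge\rho\bar h$, and
$$(\kappa^2-1)\mathbb E[\xi]\le(1-\rho)(D^2-\rho\bar h^2)=(D-\rho\bar h)^2-\rho(D-\bar h)^2.$$
By (2), $F_{\rm new}\le F-h+D-\rho h$. ∎

### 6.3 Bounding drift by progress

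**Lemma 6.3.** In the setting of Theorem 4.2, take $U=U^r$ and $W_c=W_{c,K}$. Put
$$\nu=\sqrt\gamma\,\sigma,\qquad z=2(1+\tau_1^2T)\nu/\tau_1^2,\qquad p=1-e^{-(1-\gamma)\tau_1^2T/2}.$$
Then $h\ge pF-z$ and $(1-\gamma)D\le h+2z$.

*Proof.* Consider a local step from a point whose gradient has norm $s$. There $\sqrt{L_c}\le s/\tau_1$. By semi-smoothness, the expected change of $L_c$ is at most
$$-\eta_ls^2+b\eta_l^2(s^2+\sigma^2)+a\eta_l(s+\sigma)s/\tau_1\le-(1-\gamma)\eta_ls^2+\eta_l\nu^2.$$
Let $\mathcal L_k=\mathbb E[\operatorname{avg}L_c(W_{c,k})]$ and $s_k=\mathbb E[\operatorname{avg}\|\nabla L_c(W_{c,k})\|^2]^{1/2}$. We obtain
$$\mathcal L_{k+1}\le\mathcal L_k-(1-\gamma)\eta_ls_k^2+\eta_l\nu^2,\qquad s_k^2\ge\tau_1^2\mathcal L_k.\tag{3}$$
Unrolling gives $\mathcal L_K\le(1-p)^2\mathcal L_0+T\nu^2$. Since $\nu\sqrt T/\tau_1\le z/4$, the first claim follows.

For the second claim, put $\psi_k=(\mathcal L_k+\nu^2/\tau_1^2)^{1/2}$, so that $\nu\le\tau_1\psi_k\le s_k+\nu$. Then
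$$\psi_k-\psi_{k+1}\ge\frac{(1-\gamma)\eta_ls_k^2-\eta_l\nu^2}{2\psi_k}\ge\frac{\eta_l\tau_1}2\big((1-\gamma)s_k-2\nu\big),$$
where the first step follows from (3) and concavity of the square root, and the second from $s^2/(s+\nu)\ge s-\nu$. If $\psi_k=0$, the two outer terms both vanish.

Summing over $k$ gives $(1-\gamma)\eta_l\sum_{k<K}s_k\le h+z$. The gradient errors are martingale differences, so
$$D\le\eta_l\sum_{k<K}s_k+\sigma\sqrt{\eta_lT}.$$
The last term is at most $\nu\sqrt T/\tau_1\le z$, because $\eta_l\tau_1^2\le\gamma$. ∎

### 6.4 Proof of Theorem 4.2

Since $\gamma\le1/2$, Lemma 6.3 gives $(D-h)_+\le\gamma D+2z\le2\gamma h+4z$. By Lemmas 6.2 and 6.3,
$$F_{\rm new}\le F-(\rho-2\gamma)h+4z\le(1-\lambda_1)F+5z.$$
Iterate over the rounds and multiply by $\tau_1/2$. ∎

### 6.5 Proof of Corollary 4.3

*Part 1.* Fix any $a>0$ and write $r=\|W-U\|$. Using $\sqrt{L_c(W)}\le\sqrt{L_c(U)}+\tau_2r/2$ and Young's inequality,
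$$\|\nabla L_c(W)-\nabla L_c(U)\|^2\le a^2L_c(U)+4b^2r^2,\qquad 4b^2:=\beta^2+\frac{\alpha^2\tau_2}2+\frac{\alpha^4}{4a^2}.$$
Integrating along a segment shows that $L_c$ is $(a,b)$-semi-smooth. Choosing first $a$ and then $\eta_l$ therefore makes $\gamma$ as small as we wish.

Take $\gamma\le\rho/4$. Since $4\le\tau_1^2T\le5$, we have $\lambda_1\ge\rho/4$ and $\lambda_2/\lambda_1\le120\sqrt\gamma\,\sigma/(\rho\tau_1)$. For small $\gamma$ and the stated $R$, both terms in Theorem 4.2 are at most $\sqrt\epsilon/2$.

*Part 2.* We maintain $f(U^r)\le F_r:=(1-\rho/2)^r\cdot2\sqrt\Delta/\tau_1$. By Lemma 6.1, client $c$ can choose a zero $W_c$ of its loss with $\|W_c-U^r\|\le f_c(U^r)\le\sqrt NF_r$. Then $D\le h=f(U^r)$, and Lemma 6.2 gives $f(\overline W)\le(1-\rho)F_r$.

Each client broadcasts $W_c$ rounded to a $\rho F_r/(2\kappa)$-net of the ball of radius $\sqrt NF_r$ about $U^r$. Such a net needs at most $(1+4\kappa\sqrt N/\rho)^d$ points, and $\kappa<\sqrt2$. Averaging the rounded points adds at most $\rho F_r/2$ to $f$. ∎

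## 7 Proof of the Lower Bound

Fix a small $\mu\in(0,1/100]$. In this section $O(\cdot)$ hides absolute constants. Put
$$\mu_1=\frac{\mu^2}{16},\qquad\mu_2=\frac{\mu\mu_1}2,\qquad\mu_3=\frac{\mu\mu_1\mu_2}3,\qquad n=\Big\lceil\frac{2+2/\mu_3^2}{\mu}\Big\rceil.$$
There will be $n$ *parties*, indexed by $c$, and each simulates two clients. Let $d_0=d-n-1$ and $E=\mathbb R^{d_0}\oplus\mathbb R^n$, and let $e_1,\dots,e_n$ be the standard basis of the second summand. Let $\Omega=\{\pm d_0^{-1/2}\}^{d_0}$, and fix a public $v_0\in\Omega$.

### 7.1 Following a hidden path

Put
$$M=nR+1,\qquad\iota=\frac1{100nR},\qquad\Gamma=R\log(2^{2B+1}/\iota),\qquad J=\lceil\Gamma/\iota^4\rceil.$$
Party $c$ divides $[M]$ into *windows*:
$$I_{c,1}=[c],\qquad I_{c,k}=\{(k-2)n+c+1,\dots,(k-1)n+c\}\cap[M]\quad(2\le k\le R+1).$$

Draw $v=(v_1,\dots,v_M)$ uniformly from $\Omega^M$. Independently for each $c$, draw a uniform array $X_c\in\Omega^{J\times M}$ and *plant* $v$ in it as follows.

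- In the columns $I_{c,1}$, overwrite every row by the corresponding entries of $v$.
- In each later window, overwrite one row by the corresponding entries of $v$. This row is chosen uniformly and independently.

Entries that are not overwritten are *decoys*. Party $c$ sees only $X_c$.

**Lemma 7.1.** Let a deterministic protocol run for $R$ rounds, with each party sending $2B$ bits per round, and output $x\in E$. Then
$$\Pr\big[\langle v_M,x\rangle\le\|x\|/2\big]\ge0.97-e^{-d_0/8}.$$

*Proof.* Given $v$, let $\mathsf P_c^k$ be the law of $X_c$ when only its first $k$ windows are planted. For a transcript $\pi$, let $A_{c,r}$ be the set of arrays on which party $c$ sends its recorded message in each of rounds $1,\dots,r$, when shown the preceding rounds of $\pi$. The true law of $(v,\pi)$ is
$$\mathbb P(v,\pi)=|\Omega|^{-M}\prod_c\mathsf P_c^{R+1}(A_{c,R}).$$

*A comparison law.* Define $\mathbb Q$ by drawing $v$ uniformly and generating $\pi$ round by round. In round $r$, each party draws a fresh array from $\mathsf P_c^r(\,\cdot\mid A_{c,r-1})$ and sends the corresponding message. If the conditioning event is null, it sends a fixed message.

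No window numbered at most $R$ contains $M$. Hence $v_M$ is independent of $\pi$ under $\mathbb Q$, and Hoeffding's inequality gives
$$\mathbb Q\big[\langle v_M,x\rangle>\|x\|/2\big]\le e^{-d_0/8}.\tag{4}$$
Define
$$q_{c,r}=\frac{\mathsf P_c^r(A_{c,r})}{\mathsf P_c^r(A_{c,r-1})},\qquad w_{c,r}=\frac{\mathsf P_c^{r+1}(A_{c,r})}{\mathsf P_c^r(A_{c,r})}.$$
Whenever these ratios are defined, telescoping gives
$$\mathsf P_c^r(A_{c,r})=\prod_{t\le r}q_{c,t}\prod_{t<r}w_{c,t},\qquad\frac{\mathbb P(v,\pi)}{\mathbb Q(v,\pi)}=\prod_{c,r}w_{c,r}.\tag{5}$$

*Bad rounds.* Call round $r$ bad for $c$ if $q_{c,r}<\iota2^{-2B}$ or $w_{c,r}<1-\iota$. Under $\mathbb Q$, the ratios are defined up to and including the first bad round. We bound the probability that $r$ is the first bad round for $c$.

The number $q_{c,r}$ is the conditional probability of the message sent. So the first alternative has probability at most $\iota$. If it does not occur and no earlier round was bad, then (5) gives $\mathsf P_c^r(A_{c,r})\ge e^{-\Gamma}$.

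Condition on the first $r-1$ rounds, on party $c$'s message in round $r$, and on the entries of $v$ before $I_{c,r+1}$. This fixes $A=A_{c,r}$ and $\mathsf P_c^r$. These messages were generated from positions in $[(r-1)n]$ and in the first $r$ windows of $c$. All of these precede $I_{c,r+1}$, so $v'=v|_{I_{c,r+1}}$ is still uniform.

Let $Y_1,\dots,Y_J$ be the rows of $X_c$ in this window. They are independent and uniform under $\mathsf P_c^r$, and
$$w_{c,r}=\frac1J\sum_j\frac{\mathsf P_c^r(A\mid Y_j=v')}{\mathsf P_c^r(A)}.$$
As a function of $v'$, the $j$-th ratio is the density of $Y_j$ given $A$ with respect to the uniform law. By subadditivity of entropy, the relative entropies of these $J$ densities sum to at most $\log(1/\mathsf P_c^r(A))\le\Gamma$. Pinsker's and Jensen's inequalities give
$$\mathbb E_{v'}[(1-w_{c,r})_+]\le\sqrt{\Gamma/(2J)}\le\iota^2.$$
By Markov's inequality, the second alternative has probability at most $\iota$.

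*Putting together.* Outside an event of $\mathbb Q$-probability at most $2nR\iota=0.02$, no round is bad for any party. There (5) gives $\mathbb P\ge(1-\iota)^{nR}\mathbb Q\ge0.99\,\mathbb Q$. Combine this with (4). ∎

### 7.2 Many channels at one scale

Let $\operatorname{clip}_t$ denote truncation to $[-t,t]$. Put $\ell=\sqrt{1-\mu^2}-\mu$ and
$$g(m)=\operatorname{clip}_\ell\big(\sqrt{1-m^2}-m\big),\qquad m\in[-1,1].$$
This function is nonincreasing and $(2/\mu)$-Lipschitz, and it equals $\ell$ for $m\le\mu$. Where $|g|<\ell$, we have $g^2+(1-m^2)g'^2=2$.

For a finite nonempty set $V$ of unit vectors in $\mathbb R^{d_0}$, let $C$ be the convex cone generated by $\{v-\mu_2e_c:v\in V\}$. For $x\in E$, define
$$H(x)=\max\Big\{\max_{v\in V}\langle v,x\rangle,\ (1-\mu_1)\max_{k\in C,\ \|k\|\le1}\langle k,x\rangle\Big\},$$
$$\Phi_{V,c}(x)=\|x\|\,g\big(H(x)/\|x\|\big),\qquad\Phi_v(x)=\|x\|\,g\big(\langle v,x\rangle/\|x\|\big).$$
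The last two functions are set to $0$ at the origin. By looking at the $e_c$ coordinate, we see that
$$t_j\ge0,\quad\Big\|\sum_jt_j(v^{(j)}-\mu_2e_c)\Big\|\le1\quad\Longrightarrow\quad\sum_jt_j\le1/\mu_2\tag{6}$$
for any $v^{(j)}\in V$.

**Lemma 7.2.** Let $\|x\|=1$ and $v\in V$.

1. If $H(x)\ge\mu$, every subgradient $k\in\partial H(x)$ has $1-2\mu_1\le\|k\|\le1$.
2. We have $\Phi_{V,c}(x)\le\Phi_v(x)$, with equality if $V=\{v\}$.
3. Equality also holds if $|\langle e_c,x\rangle|\le\mu_3$ and every $v'\in V\setminus\{v\}$ has $\langle v',x\rangle\le\mu_3$ and $|\langle v',v\rangle|\le\mu_3$.

*Proof.* The function $H$ is the support function of a compact convex subset of the unit ball that lies within distance $\mu_2$ of $C$. A subgradient $k$ belongs to this set and has $\langle k,x\rangle=H(x)$. Choose $k'\in C$ with $\|k-k'\|\le\mu_2$. Then
$$H(x)\le\langle k',x\rangle+\mu_2\le(\|k\|+\mu_2)\frac{H(x)}{1-\mu_1}+\mu_2.$$
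Hence $\|k\|\ge(1-\mu_1)(1-\mu_2/\mu)-\mu_2\ge1-2\mu_1$, which proves Part 1.

The inequality in Part 2 follows from $H(x)\ge\langle v,x\rangle$. For the equalities, put $m=\langle v,x\rangle_+$. We claim that every $k\in C$ with $\|k\|\le1$ has $\langle k,x\rangle\le m+\mu\mu_1$.

If $V=\{v\}$, then $\langle k,x\rangle\le m+\mu_2$. Under the hypotheses of Part 3, (6) and $\langle k,v\rangle\le1$ show that the coefficient of $v-\mu_2e_c$ in $k$ is at most $1+\mu_3/\mu_2$. Therefore
$$\langle k,x\rangle\le(1+\mu_3/\mu_2)m+\mu_3/\mu_2+\mu_3\le m+\mu\mu_1.$$
In both cases, it follows that $H(x)\le\max\{\langle v,x\rangle,\mu\}$. Hence $g(H(x))=g(\langle v,x\rangle)$. ∎

Let $x$ be a unit vector at which $H$ is differentiable. Write $m=H(x)$ and $k=\nabla H(x)$. If $|g(m)|<\ell$, then
$$\nabla\Phi_{V,c}(x)=g(m)x+g'(m)(k-mx).\tag{7}$$
Even at a point of nondifferentiability, the right side has squared norm $2-g'(m)^2(1-\|k\|^2)$ for every $k\in\partial H(x)$. By Part 1, this lies in $[1,2]$. On the clipped region, $\Phi_{V,c}=\pm\ell\|x\|$. Thus $\Phi_{V,c}$ is $\sqrt2$-Lipschitz.

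### 7.3 Joining the scales

Call an input of Section 7.1 *separated* if the decoys and $v_0,\dots,v_M$ have pairwise inner products at most $\mu_3^2/8$ in absolute value. Fix a separated input.

Add a column $0$, equal to $v_0$, to each array, and count it in the first window. Interpolate each row linearly and normalize. This gives 4-Lipschitz curves on the unit sphere, parametrized by $s\in[0,M]$. Let $V_c(s)$ be the set of party $c$'s points at parameter $s$, and interpolate $v_0,\dots,v_M$ to $v(s)$ in the same way. Points interpolated from disjoint pairs of the separated vectors have inner product at most $\mu_3^2/2$ in absolute value.

For $s\in[0,M]$, put $\Psi_{c,s}=\Phi_{V_c(s),c}$, and define a reference function $\Psi_{*,s}=\Phi_{v(s)}$. For $s\in[-1,0]$ and all $c\in[n]\cup\{*\}$, put
$$\Psi_{c,s}(x)=\operatorname{clip}_{(\ell-s(1-\ell))\|x\|}\big((1+s)\|x-\langle v_0,x\rangle v_0\|-\langle v_0,x\rangle\big).$$
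The definitions agree at $s=0$ by Lemma 7.2, and $\Psi_{c,-1}(x)=-\langle v_0,x\rangle$. Each $\Psi_{c,s}$ is positively homogeneous and $\sqrt2$-Lipschitz. Moreover,
$$|\Psi_{c,s}(x)-\Psi_{c,s'}(x)|\le\Lambda|s-s'|\,\|x\|,\qquad\Lambda=8/(\mu\mu_2).\tag{8}$$
This is immediate on $[-1,0]$. On $[0,M]$, keep the coefficients in (6) fixed while moving the generators, and then project onto the unit ball. This shows that $H(x)$ changes by at most $4|s-s'|\,\|x\|/\mu_2$.

Let $S(x)$ be the truncation of $M+(\mu/\Lambda)\log(200\|x\|)$ to $[-1,M]$, and set
$$G_c(x)=\Psi_{c,S(x)}(x).$$
Thus $G_c$ is linear near $0$ and equals $\Psi_{c,M}$ for $\|x\|\ge1/200$.

**Lemma 7.3.** Each $G_c$ is $(\sqrt2+2\mu)$-Lipschitz. Every $x\in E$ has a neighborhood on which:

1. for each $c\in[n]\cup\{*\}$, some fixed unit vector $u_c$ has $\langle\nabla G_c,u_c\rangle\ge1-O(\mu)$ almost everywhere;
2. $G_c$ coincides with $G_*$ for all but at most $\mu n$ parties.

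*Proof.* The claims are clear near $0$. Let $x\ne0$, $\hat x=x/\|x\|$ and $s=S(x)$. By (8), the variation of $S$ contributes at most $2\mu\|x'-x''\|$ to $|G_c(x')-G_c(x'')|$ for $x',x''$ near $x$. This gives the Lipschitz bound.

It also reduces Part 1 to finding $u_c$ such that $\langle\nabla\Psi_{c,s'}(x'),u_c\rangle\ge1-O(\mu)$ for all $s'$ near $s$ and almost all $x'$ near $x$. There are three cases.

- Suppose $|\Psi_{c,s}(\hat x)|\ge\ell$. Take $u_c=\pm\hat x$, with the sign of $\Psi_{c,s}(\hat x)$. The claim follows from Euler's identity $\langle\nabla\Psi_{c,s'}(x'),x'\rangle=\Psi_{c,s'}(x')$, continuity, and the bound on the gradient.
- Suppose $|\Psi_{c,s}(\hat x)|<\ell$ and $s\le0$. Take $u_c=-v_0$. Clipping is inactive nearby, so the derivative along $-v_0$ is $1$ for $s'\le0$. For small $s'>0$, the derivative along $-v(s')$ is $1$, and $v(s')$ is close to $v_0$.
- Suppose $|\Psi_{c,s}(\hat x)|<\ell$ and $s>0$. As $k$ ranges over $\partial H(\hat x)$, the vectors in (7) form a compact convex set whose elements have norm at least $1$. Let $u_c$ be the direction of its shortest element, so that every element has inner product at least $1$ with $u_c$. As $(s',x')\to(s,x)$, subgradients of the corresponding functions $H$ accumulate only in $\partial H(\hat x)$. The claim follows from (7).

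For Part 2, all the functions agree near $x$ if $s<1$, so assume $s\ge1$. Say that party $c$ is *switching* if $s\in[i,i+1]$ for some $i,i+1$ in different windows of $c$. This forces $i\equiv c\pmod n$, so at most two parties are switching. For any other party and all $s'$ near $s$, the set $V_c(s')$ consists of $v(s')$ and interpolated decoys.

A *witness* for such a party is a vector $u\in\{\pm e_c\}\cup(V_c(s)\setminus\{v(s)\})$ with $\langle u,\hat x\rangle\ge\mu_3$. If $j$ parties have witnesses, summing one witness from each gives
$$j\mu_3\le\sqrt{j+j^2\mu_3^2/2}.$$
Hence $j\le2/\mu_3^2$. For a party with no witness, Part 3 of Lemma 7.2 applies throughout a neighborhood of $x$. So at most $2+2/\mu_3^2\le\mu n$ parties are exceptional. ∎

### 7.4 Smoothing

Let $Z$ have a smooth symmetric density supported in the unit ball of $E$. Put
$$r(x)=\nu\sqrt{1+\|x\|^2},\qquad\widetilde G_c(x)=\mathbb E[G_c(x+r(x)Z)].$$
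Choose $0<\nu\le\mu$ so small that, for every $x$, both conclusions of Lemma 7.3 hold on the ball of radius $2r(x)$ about $x$. Compactness gives this for $\|x\|\le1$, and homogeneity extends it to $\|x\|>1$. There are finitely many inputs, so one $\nu$ serves for all separated inputs. In particular, $\widetilde G_c$ depends only on $X_c$.

The function $\widetilde G_c$ is smooth, and its gradient is within $2\nu$ of $\mathbb E[\nabla G_c(x+r(x)Z)]$. After decreasing $\nu$ if necessary, we have:

- **(P1)** $1-O(\mu)\le\|\nabla\widetilde G_c\|\le\sqrt2+O(\mu)$ everywhere.
- **(P2)** At each point, all but at most $\mu n$ of the $\widetilde G_c$ have the same value and gradient as $\widetilde G_*$.
- **(P3)** $\widetilde G_c(0)=0$, and $|\widetilde G_c(x)|\le1/50$ for $\|x\|\le1/100$.
- **(P4)** If $\|x\|\ge1/100$, then $\widetilde G_c(x)\le\widetilde G_*(x)$. If also $\langle v_M,x\rangle\le\|x\|/2$, then $\widetilde G_*(x)\ge0$.

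Here (P4) uses $v_M\in V_c(M)$, Part 2 of Lemma 7.2, and $g(m)\ge0$ for $m\le1/\sqrt2$.

Finally, write $\nabla\widetilde G_c$ as an integral of the bounded function $\nabla G_c$ against a smooth kernel of width $r(x)$. Differentiating the kernel gives
$$\|\nabla^2\widetilde G_c(x)\|\le C_{d,\nu}\big/\sqrt{1+\|x\|^2}.\tag{9}$$

### 7.5 Proof of Theorem 4.5

**The losses.** For $(x,y)\in E\times\mathbb R=\mathbb R^d$ and $c\in[n]\cup\{*\}$, put
$$\widehat L_{c,\pm}(x,y)=\big(1+\theta\widetilde G_c(x)\pm\sqrt{1-\theta^2}\,y\big)_+^2.$$
Let $\widehat L$ be the mean over the $N=2n$ clients $(c,\pm)$ with $c\in[n]$. Let $\widehat L_*$ be the mean of $\widehat L_{*,+}$ and $\widehat L_{*,-}$. By (P1),
$$(1-O(\mu))\widehat L_{c,\pm}\le\tfrac14\|\nabla\widehat L_{c,\pm}\|^2\le(1+\theta^2+O(\mu))\widehat L_{c,\pm}.\tag{10}$$

**The reference loss.** We claim that
$$\tfrac14\|\nabla\widehat L_*\|^2\ge(1-O(\mu))\theta^2\widehat L_*.\tag{11}$$
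For $\theta=1$ this is (10). Let $\theta^2\le1/2$, and put $u=1+\theta\widetilde G_*(x)$ and $w=\sqrt{1-\theta^2}\,y$. If $u\ge|w|$, then $\widehat L_*=u^2+w^2$ and
$$\tfrac14\|\nabla\widehat L_*\|^2=\theta^2\|\nabla\widetilde G_*\|^2u^2+(1-\theta^2)w^2,$$
which gives (11). Otherwise at most one of $\widehat L_{*,\pm}$ is positive. Then (10) gives (11) with $1/2$ in place of $\theta^2$.

**The total loss.** We have $\widehat L_{c,\pm}\le8\widehat L_*$ everywhere. For $\|x\|\ge1/100$ this follows from (P4). For smaller $x$, (P3) shows that $\max_\pm\widehat L_{*,\pm}^{1/2}\ge49/50$ and that $\widehat L_{c,\pm}^{1/2}$ exceeds this maximum by at most $1/25$.

Together with (P2) and (10), this gives
$$(1-\mu)\widehat L_*\le\widehat L\le(1+8\mu)\widehat L_*,\qquad\|\nabla\widehat L-\nabla\widehat L_*\|\le O(\mu)\widehat L_*^{1/2}.$$
By (11), $\frac12\|\nabla\widehat L\|\ge(\theta-O(\mu))\widehat L^{1/2}$.

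**Choosing parameters.** Fix $\lambda>1$ with $\lambda(1+\theta^2)<\kappa^2$. Once $\mu$ is small enough in terms of $\kappa,\theta,\lambda$, the losses $L_{c,\pm}=\lambda\tau_1^2\widehat L_{c,\pm}/4$ satisfy Assumption 3.1. For $\theta=1$, (P1) and (9) show that their gradients are globally Lipschitz.

**Putting together.** Take $U^0=0$, so $\widehat L(U^0)=1$ for every separated input. Suppose $\langle v_M,x\rangle\le\|x\|/2$. Then (P3) and (P4) give $1+\theta\widetilde G_*(x)\ge49/50$. By convexity of $t\mapsto t_+^2$, for every $y$,
$$\widehat L(x,y)\ge(1-\mu)(49/50)^2>0.9.$$

By Hoeffding's inequality and a union bound, the input fails to be separated with probability at most
$$2\big((nJ+2)M\big)^2e^{-d_0\mu_3^4/128}.$$
Both $J$ and $M$ are polynomially bounded in $n,R,B$. So this probability tends to zero when $R,B\le2^{c_0d}$ and $c_0$ is small enough.

Now fix the shared randomness of an $(R,B)$-protocol. Party $c$ simulates the clients $(c,\pm)$, and sends fixed messages if its array belongs to no separated input. By Lemma 7.1, for large $d$, with probability at least $0.9$ the input is separated and the output has loss above $0.9L(U^0)$. Averaging over the shared randomness gives one separated input on which the protocol fails with probability at least $0.9$. ∎

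## 8 Supplementary Proof for Theorem 4.4

### 8.1 The upper bound

Along the local flows, let $\mathcal L=\operatorname{avg}L_c(W_c)$ and $s=(\operatorname{avg}\|\nabla L_c(W_c)\|^2)^{1/2}$. Then $\mathcal L'=-s^2$ and $s\ge\tau_1\sqrt{\mathcal L}$. Hence $h\ge(1-e^{-\tau_1^2T/2})F$.

Also $-(2\sqrt{\mathcal L}/\tau_1)'\ge s$ while $\mathcal L>0$, so $D\le\int_0^Ts\le h$. Lemma 6.2 now gives $F_{\rm new}\le qF$.

### 8.2 A matching example

The example is a sloping roof with fine grooves. The two clients fall off opposite sides of the ridge, and the grooves carry them apart.

**Construction.** Fix $\phi\in(0,\pi/2)$ with $1/\cos\phi<\kappa$, and put $\delta=\tan\phi$. Fix $\iota\in(0,1/2)$ with $1+\delta^2(1+\iota)^2<\kappa^2$. Choose smooth functions on $\mathbb R$ as follows:

- $A$ has $|A'|\le1$, $A(x)=|x|$ for $|x|\ge1$, and $A'>0$ on $[0,\infty)$. Its even and odd parts are $A_0$ and $A_1$.
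- $\psi$ is 1-periodic, with $-1\le\psi'\le\iota$ and $\psi'(0)=-1$.
- $\chi$ takes values in $[0,1]$, vanishes on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.

For $(x,z)\in\mathbb R^2$, put $t=|x|\cos2\phi+z\sin2\phi$. For small $\nu>0$, define
$$u_\pm(x,z)=z-\delta\nu\Big[A_0\Big(\frac x\nu\Big)\pm\chi\Big(\frac z{\sqrt\nu}\Big)A_1\Big(\frac x\nu\Big)\Big]+\delta\nu^2\chi\Big(\frac{|x|}\nu\Big)\psi\Big(\frac t{\nu^2}\Big).$$
These functions are smooth, and $u_-(x,z)=u_+(-x,z)$. Below, $o(1)$ refers to $\nu\to0$.

**Checking Assumption 3.1.** On $|x|\le\nu$, we have $\partial_zu_\pm=1+o(1)$ and $|\partial_xu_\pm|\le\delta$.

On $x\ge\nu$, use the orthonormal coordinates $t$ and $s=x\sin2\phi-z\cos2\phi$. Since $z-\delta x=-s+\delta t$, we have, uniformly,
$$\partial_su_\pm=-1+o(1),\qquad\partial_tu_\pm=\delta w+o(1),\qquad w:=1+\chi\psi'\in[0,1+\iota].$$
The region $x\le-\nu$ is symmetric.

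The two functions differ only where $|x|<\nu$ and $z>\sqrt\nu$. There both are positive, their ratio is $1+o(1)$, and both $z$-derivatives are $1+o(1)$. It follows that the losses $L_\pm=\lambda_\nu\tau_1^2(u_\pm)_+^2/4$, for a suitable $\lambda_\nu\to1$, form an instance with $\tau_0=\tau_1$.

**One round.** Start from $(0,z_0)$, with $z_0$ in a fixed compact subset of $(0,\infty)$. On $0\le x\le\nu$ with $z$ near $z_0$, we have $-\partial_xu_+\ge\delta\min_{[0,1]}A'>0$. On $x\ge\nu$,
$$-\partial_xu_+=\sin2\phi-\delta w\cos2\phi+o(1)\ge\min\{\sin2\phi,\delta/2\}-o(1).$$
So client $+$ enters the region $x\ge2\nu$ in time $O(\nu)$ and stays there.

In that region $\partial_tu_+$ vanishes on the lines $t\in\nu^2\mathbb Z$, so the flow cannot cross them. Hence $t$ changes by $o(1)$ during the round. If $s_0$ is the initial value of $s$, then
$$\dot s=\lambda_\nu\tau_1^2u_+/2,\qquad u_+=z_0-(s-s_0)+o(1).$$
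At time $T$, therefore, $s-s_0=z_0(1-e^{-\tau_1^2T/2})+o(1)$.

Client $-$ follows the mirror image of this path. The average is $(0,z_1)$, where
$$z_1=z_0\big(1-(1-e^{-\tau_1^2T/2})\cos2\phi\big)+o(1).$$
Also $f(0,z_i)=z_i+o(1)$. Iterate this $R$ times from $z_0=1$. Let $\nu\to0$, and then let $\cos\phi\downarrow1/\kappa$, so that $\cos2\phi\to2/\kappa^2-1$. ∎

## 9 Discussion and Conclusion

The two constants in the no-critical-point condition decide whether local computation can replace smoothness. In the setting of [LSTZ22], plain averaging needs only logarithmically many rounds when $\tau_2/\tau_1<\sqrt2$. When $\tau_2/\tau_1>\sqrt2$, no protocol has a subexponential communication bound that is independent of smoothness.

The positive results have limits. Smoothness and noise still determine the number of local steps. The condition $\tau_2^2<\tau_0^2+\tau_1^2$ is strong, although Theorem 4.5 shows that it cannot be relaxed in the regimes covered. Differentiability also matters: the squared distance to any nonempty closed set satisfies the gradient bounds almost everywhere with $\tau_1=\tau_2=2$, but can violate Theorem 4.1. So the results do not apply directly to ReLU networks, whose discontinuous gradients also violate the semi-Lipschitz assumption.

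Three cases remain open.

- For $\tau_1/\sqrt2<\tau_0<\tau_1$, we prove convergence when $\tau_2^2<\tau_0^2+\tau_1^2$, but our lower bound applies only when $\tau_2^2>2\tau_1^2$.
- We do not determine the communication complexity exactly at the threshold.
- The number of clients in Theorem 4.5 grows as the threshold is approached. For a fixed small $N$, a protocol other than FedAvg might tolerate a larger ratio.
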